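# Singular Time Series Generation with Causal Flow Matching on Path Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative Structured Linear CDEs (G-SLiCEs) are universal causal generators, trained by flow matching from a Gaussian process prior. We ask whether the optimally trained causal model produces paths with the regularity of the data, and show that it can fail completely. For *every* continuous non-degenerate Gaussian prior, there are data laws arbitrarily close to the prior for which the total variation error after training tends to one under grid refinement. If the prior has vanishing quadratic variation, that of the samples can diverge. For the Ornstein–Uhlenbeck prior used in practice and nonlinear diffusion data, we construct the limiting flow and compute its volatility. For analytic drifts, the generated law is singular to the data unless the data are a deterministic shift of the prior. For a large class of smooth data, the samples remain rough on every grid. Finally, we show that measuring the loss in the Cameron–Martin norm restores grid-independent stability for Gaussian data near the prior.

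## 1 Introduction

Volatility, ramp rates and threshold crossings depend on how a time series behaves over short intervals. A continuous-time generative model should reproduce this behaviour, and finer observations should help it to do so.

Berndt et al. [1] prove that SLiCEs can approximate continuous causal pushforwards of compactly supported path laws. They train a causal SLiCE vector field by flow matching from a Gaussian process prior, and leave open what this training can reach. The usual correctness argument does not apply, since it regresses the velocity on the whole noisy path and a causal field sees only the past. We therefore study the minimiser of their loss over *all* causal fields and ask: **how rough are the paths that it generates?**

**Main contributions.** We show that on path space, the causal constraint can turn an almost perfect prior into a maximally wrong model.

**(1)** No continuous non-degenerate Gaussian prior is stable under grid refinement, and smooth priors can make the samples explode (Theorem 2).

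**(2)** For diffusion data equivalent to an Ornstein–Uhlenbeck (OU) prior, we derive the generated volatility and prove an exact-or-singular dichotomy (Theorem 3).

**(3)** For smooth data, including non-Gaussian data, we bound the generated roughness from below, uniformly over all grids (Theorem 4).

**(4)** A change of loss norm removes the instability in (1) (Theorem 6).

We also give an example in which all one-time marginals are exact although the paths are wrong.

### 1.1 Related work

**Flow matching on function spaces.** Flow matching [2] has been extended to functions [3] and to forecasting with Gaussian process priors [4]. Chen and Vanden-Eijnden [5] prove well-posedness and marginal matching for classes of targets that are no rougher than the noise. Shikhman [6] studies consistency under discretisation. Pidstrigach et al. [7] analyse the choice of noise and loss norm for diffusion models, including the Cameron–Martin norm. None of these works imposes causality. The data in our counterexamples are never rougher than the prior, so that design rule is insufficient for causal fields.

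**Constrained vector fields.** The closest observation we know is due to Pao-Huang, Qiu and Ermon [8]. They note that a score has a symmetric Jacobian and is therefore incompatible with a causal mask, and they propose a different objective. This argument does not identify the law generated at the causal optimum, or its behaviour under refinement. Kamb and Ganguli [9] study generation by an exact constrained minimiser for local and equivariant image denoisers.

**Filtering and pathwise calculus.** Our proofs use Clark's robust form of the nonlinear filter [10], Föllmer's pathwise quadratic variation [11] and a Hellinger product bound in the style of Kakutani [12]. Reading the quadratic variation of a causal functional from its sensitivity to the latest value is the idea behind the isometry formula of Ananova and Cont [13].

## 2 Path regularity at the training optimum

We first define the model that training targets. We then treat general priors, diffusion data and smooth data in turn.

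### 2.1 The ideal causal model

Paths are scalar and defined on $[0,T]$. The prior $\mu$ is the law of a Gaussian process $Z$, centred unless stated otherwise, with continuous kernel $k$ and Cameron–Martin space (RKHS) $H$. The data $X\sim\nu$ are independent of $Z$. Once the context is fixed, this is the coupling used for forecasting in [1].

Let $\pi=\{0=t_0<\dots<t_n=T\}$ be a grid with mesh $|\pi|$, and write $x_j=x_{t_j}$. For a path law $P$, let $P_\pi$ be its restriction to the grid and let

$$Q_\pi(P)=\mathbb E_P\sum_{j=1}^n(x_j-x_{j-1})^2$$

be its expected quadratic variation. If $P$ is Gaussian, $\sigma_j(P)$ denotes the standard deviation of $x_j$ given $x_{<j}$. We abbreviate $\sigma_j=\sigma_j(\mu)$.

**Definition 2.1 (Ideal causal model).** A field $F$ is *causal* if $F_j(s,x)$ depends only on $s$ and $x_{\le j}$. Put $X^{(s)}=(1-s)Z+sX$. Among causal fields, the loss

$$\mathcal L(F)=\int_0^1\mathbb E\,\big|F(s,X^{(s)})-(X-Z)\big|^2\,ds$$

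is minimised by

$$F^*_j(s,x)=\mathbb E\big[X_j-Z_j\,\big|\,X^{(s)}_{\le j}=x_{\le j}\big].$$

We take the continuous version of $F^*$, write $\Psi^\pi$ for its time-one flow map, and set $\hat\nu_\pi=\Psi^\pi_\#\mu_\pi$.

Positive weights on grid points or flow times do not change $F^*$. In all the theorems below, $F^*$ is Lipschitz in $x$ on each grid. The ideal model then describes well-trained causal networks of any architecture.

**Lemma 1 (Near-minimisers).** *Fix a grid, and suppose that $X$ is square integrable and $F^*$ is Lipschitz in $x$. Let $F^m$ be causal fields with a common Lipschitz constant in $x$ and with $\mathcal L(F^m)\to\mathcal L(F^*)$. Then their time-one maps converge pointwise to $\Psi^\pi$.*

Appendix A contains the proof.

### 2.2 Instability of every continuous prior

Let $k$ be strictly positive definite. Call $g\in H$ *admissible* if $\|g\|_H=1$ and, on some interval $[0,T']$, it is positive and not proportional to $k(0,\cdot)$. For $0<\varepsilon\le1$, consider the data

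$$X=Z'+\sqrt\varepsilon\,\xi g,\qquad Z'\sim\mu,\quad \xi\sim\mathcal N(0,1)\ \text{independent}.\tag{1}$$

This changes the variance of one Gaussian coordinate from $1$ to $1+\varepsilon$. Hence $\nu$ is equivalent to $\mu$, and $\mathrm{TV}(\nu,\mu)\le\varepsilon/2$ by Pinsker's inequality.

**Theorem 2 (Singularity and explosion).** *Let $k$ be any continuous, strictly positive definite kernel, and let the data be given by (1).*

*(i) For every admissible $g$ and every $\varepsilon\in(0,1]$,*

$$\mathrm{TV}(\hat\nu_\pi,\nu_\pi)\to1\qquad\text{as }|\pi|\to0 .$$

*(ii) There are admissible $g_+,g_-$ and $c>0$ such that, on every sufficiently fine grid, at least one of the two data laws gives*

$$Q_\pi(\hat\nu_\pi)\ \ge\ V_\pi\Big(\cosh\frac{c\,\varepsilon}{\sqrt{V_\pi}}-1\Big),\qquad V_\pi:=\sum_{j\ge1}\sigma_j^2\le Q_\pi(\mu).\tag{2}$$

*If $k$ is stationary and $H$ contains the constants, then (2) holds for constant $g$ on all sufficiently fine uniform grids.*

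The proof, in Appendix B, computes every $\sigma_j(\hat\nu_\pi)$ in closed form.

The right side of (2) increases to infinity as $V_\pi$ decreases to zero. For squared exponential priors, and for Matérn priors of order above $1/2$, uniform grids give $V_\pi=O(n^{-\beta})$ with $\beta>0$. The largest marginal variance of the samples is at least $Q_\pi(\hat\nu_\pi)/(4n)$, so it grows at least like $\exp(c'n^{\beta/2})$. The Wasserstein error in the supremum metric then diverges too. For these Matérn priors, an arbitrarily small random shift in level triggers the explosion.

### 2.3 Diffusion data

The forecasting prior of [1] is an OU process conditioned on the context. Up to scale, it solves the first equation below. We compare it with data that have the same volatility and a different drift:

$$dZ_t=-aZ_t\,dt+dB_t,\qquad dX_t=\big(-aX_t+b(X_t)\big)dt+dB'_t,\qquad Z_0=X_0=x_0 .$$

Here $a\ge0$ and $b'$ is a Schwartz function, as for $b=\tanh$. By Girsanov's theorem, $\mu$ and $\nu$ are equivalent. Put $m_t=x_0e^{-at}$ and

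$$Y^\theta=\cos\theta\,(Z-m)+\sin\theta\,(X-m),\qquad 0\le\theta\le\pi/2 .$$

This is the interpolant $X^{(s)}$, centred and rescaled, with $\tan\theta=s/(1-s)$.

**Theorem 3 (Generated volatility).** *The ideal field is a causal Lipschitz vector field on continuous paths starting at $x_0$. Its flow map $\Psi$ satisfies $\max_j|\Psi^\pi_j(z)-\Psi(z)_{t_j}|\to0$ as $|\pi|\to0$, for every such path $z$. Let $y^\theta$ be the centred and rescaled flow trajectory started from $Z$. Almost surely, $\hat X=\Psi(Z)$ has dyadic quadratic variation*

$$[\hat X]_t=\int_0^te^{2\Gamma_u}\,du,\qquad \Gamma_t=\int_0^{\pi/2}\tan\theta\ \mathrm{Cov}\big(X_t,b(X_t)\,\big|\,Y^\theta_{[0,t]}=y^\theta_{[0,t]}\big)\,d\theta,\tag{3}$$

*where the conditional covariance is the version that is continuous in the observed path. If $b$ is constant, then $\Psi_\#\mu=\nu$. If $b$ is non-constant and either monotone or real-analytic, then $\Psi_\#\mu$ and $\nu$ are mutually singular.*

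Appendix C proves the theorem. Formula (3) shows that training converts a difference in drift into a difference in volatility. The data have volatility one. At every $t>0$, the samples have volatility above one if $b$ is increasing, and below one if $b$ is decreasing.

An exact causal flow does exist. Use the synchronous coupling $B'=B$, which is standard in causal transport [14]. Then $D=X-Z$ solves

$$\dot D_t=-aD_t+b\big(X^{(s)}_t+(1-s)D_t\big),\qquad D_0=0 .$$

Thus $D$ is a causal Lipschitz functional of $X^{(s)}$, and the flow of this functional carries $\mu$ to $\nu$. The failure in Theorem 3 is therefore caused by the training objective.

### 2.4 Smooth data

Now take the stationary OU prior $k(t,u)=e^{-a|t-u|}$ with $a>0$. Its Cameron–Martin space is the Sobolev space $H^1[0,T]$, with an equivalent norm. Put $k_T=k(\cdot,T)$ and define weights summing to one by

$$w_0=e^{-2aT},\qquad w_j=e^{-2a(T-t_j)}-e^{-2a(T-t_{j-1})}.$$

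**Theorem 4 (Roughness floor).**

*(i) On any grid, let $\nu_\pi=\mathcal N(0,\Sigma)$ with $\Sigma$ invertible. Then*

$$\prod_{j=0}^n\Big(\frac{\sigma_j(\hat\nu_\pi)}{\sigma_j}\Big)^{w_j}\ \ge\ \frac{\alpha+\beta}2,\qquad \alpha^{-2}=k_T^\top\Sigma^{-1}k_T,\quad \beta^{-2}=\sum_jw_j\frac{\sigma_j^2}{\sigma_j(\nu)^2}.$$

*Equality holds when $\Sigma$ is a multiple of the prior covariance.*

*(ii) Let $\gamma$ be a centred Gaussian measure on $H$ with non-degenerate grid marginals and Cameron–Martin space $H_\gamma$. Suppose that*

$$\int_0^1\sqrt{J(\tau)/\tau}\,d\tau<\infty,\qquad J(\tau):=\inf_{h\in H_\gamma}\Big(\|h\|_{H_\gamma}^2+\frac{\|k_T-h\|_H^2}{\tau}\Big).\tag{4}$$

*Let $d\nu\propto e^U d\gamma$, where $U\in C^2(H)$ has bounded first and second derivatives. Then $Q_\pi(\nu)\to0$ as $|\pi|\to0$, but*

$$\inf_\pi Q_\pi(\hat\nu_\pi)>0 .$$

*Condition (4) holds for every Matérn law of order above one and every squared exponential law.*

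See Appendix D for the proof. In (i), $\beta$ measures the local roughness of the data and tends to zero for smooth data. In contrast, $\alpha$ is bounded below on all grids as soon as the single smooth function $k_T$ belongs to the Cameron–Martin space of the data. Variability of the data along $k_T$ thus reappears as roughness of the samples.

### 2.5 Example: exact marginals and wrong paths

Keep the stationary OU prior, and let $\Phi$ be the standard normal distribution function.

**Proposition 5.** *Let $X_t=\xi e^{at}$, where $\xi$ is bounded or Gaussian and has quantile function $q$. On every grid, the ideal flow converges almost surely, as $s\uparrow1$, to*

$$\hat X_t=e^{at}\,q(\Phi(Z_t)).$$

Appendix E gives the short proof. If $\xi$ is a fair sign, the data consist of the two smooth curves $\pm e^{at}$. The model outputs $e^{at}\operatorname{sign}(Z_t)$, which jumps between them whenever the prior changes sign. All one-time marginals are exact, so the marginal continuous ranked probability score (CRPS) used in forecasting benchmarks takes its optimal value.

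## 3 Stable causal training

Let $L$ be the lower Cholesky factor of the prior covariance on the grid. The grid version of the Cameron–Martin loss is

$$\mathcal L_H(F)=\int_0^1\mathbb E\,\big|L^{-1}\big(F(s,X^{(s)})-(X-Z)\big)\big|^2ds .$$

For unconstrained fields, $\mathcal L$ and $\mathcal L_H$ have the same minimiser. For causal fields they generally do not. With an OU prior, $L^{-1}$ is bidiagonal, so the change costs $O(n)$ operations and remains parallel in time.

For $\nu_\pi=\mathcal N(0,\Sigma)$, put $d(\nu_\pi,\mu_\pi)=\|L^{-1}\Sigma L^{-\top}-I\|_F$. When $d\le1/2$, the total variation distance is at most $d/2$.

**Theorem 6 (Grid-independent contraction).** *There is an absolute constant $K$ with the following property. For any grid, any non-degenerate centred Gaussian prior and any centred Gaussian data with $d=d(\nu_\pi,\mu_\pi)\le1/2$, the law $\hat\nu^H_\pi$ generated by the causal minimiser of $\mathcal L_H$ satisfies*

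$$d(\nu_\pi,\hat\nu^H_\pi)\le\tfrac12d+Kd^2 .$$

The proof is in Appendix F. For the data (1), the total variation error is at most $\varepsilon/4+O(\varepsilon^2)$ on every grid, whereas under $\mathcal L$ it tends to one. Moreover, suppose $d\le\min\{1/2,1/(4K)\}$ and retrain repeatedly, each time using the previous model as the prior. After $m$ rounds, the composed generator is causal and has error at most $(3/4)^md$.

## 4 Conclusion

Universality ensures that a good causal generator exists, but on path space the standard flow matching loss can select one that is singular to the data or has no continuum limit. No continuous non-degenerate Gaussian prior avoids this, and marginal scores can miss it entirely. For a causal model, the loss norm and the coupling both affect which law is learned.

### 4.1 Limitations and future work

Our results concern population optima, exact integration of the flow and the independent coupling. They do not cover minibatch optimal transport. They also do not cover bidirectional networks, which the hyperparameter search in [1] selects on seven of eight datasets, so they contradict neither the theorems nor the scores reported there. We have not measured the effect in trained networks. Theorem 6 is local and Gaussian, and a nonlinear counterpart remains open, as does an extension of Theorem 3 to state-dependent volatility.

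# Appendices

## A Causal flows on a grid

### A.1 Proof of Lemma 1

Put $D^m=F^m-F^*$ and $e_m(s)^2=\mathbb E|D^m(s,X^{(s)})|^2$. By orthogonality,

$$\int_0^1e_m(s)^2\,ds=\mathcal L(F^m)-\mathcal L(F^*)\to0 .$$

Every subsequence has a further subsequence along which $e_m(s)\to0$ for almost every $s$. The $D^m$ are uniformly Lipschitz and $X^{(s)}$ has full support for $s<1$. Hence $D^m(s,\cdot)\to0$ pointwise for these $s$.

Along an ideal trajectory $x_s$ we have $|D^m(s,x_s)|\le e_m(s)+C$, which gives uniform integrability. Therefore $\int_0^1|D^m(s,x_s)|\,ds\to0$, and Grönwall's inequality completes the proof. ∎

### A.2 The diagonal of the flow map

The causal regression commutes with changes of flow time and with multiplication of $X^{(s)}$ by a positive function of $s$. Indeed, such a rescaling adds a multiple of $X_j^{(s)}$ to the $j$th velocity, and $X_j^{(s)}$ is observed. We may therefore use $Y^\theta=\cos\theta\,Z+\sin\theta\,X$ and the field

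$$G_j(\theta,y)=\mathbb E\big[\partial_\theta Y^\theta_j\,\big|\,Y^\theta_{\le j}=y_{\le j}\big],$$

whose flow from $\theta=0$ to $\theta=\pi/2$ is $\Psi^\pi$.

Suppose that $G$ is $C^1$ and uniformly Lipschitz in $y$. Its Jacobian is triangular, so along the trajectory $y^\theta$ from $z$,

$$\log\partial_j\Psi^\pi_j(z)=\int_0^{\pi/2}\partial_jG_j(\theta,y^\theta)\,d\theta .\tag{5}$$

Put $\lambda_j=\mathbb E\log\partial_j\Psi^\pi_j(Z)$. If $\Psi^\pi$ is linear, then $\sigma_j(\hat\nu_\pi)=\sigma_je^{\lambda_j}$. In general,

$$Q_\pi(\hat\nu_\pi)\ge\sum_{j\ge1}\sigma_j^2e^{2\lambda_j}.\tag{6}$$

To see this, condition on $Z_{<j}$, which fixes $\Psi^\pi_{j-1}$. Gaussian integration by parts and Cauchy–Schwarz give

$$\mathrm{Var}(\Psi^\pi_j\mid Z_{<j})\ge\sigma_j^2\,\mathbb E[\partial_j\Psi^\pi_j\mid Z_{<j}]^2 ,$$

and Jensen's inequality yields (6).

Throughout, $\tilde x=L^{-1}x$ denotes a whitened vector. Its coordinate $\tilde x_j$ depends only on $x_{\le j}$, with $\partial\tilde x_j/\partial x_j=1/\sigma_j$. For $g\in H$, the sum $\sum_{i\le j}\tilde g_i^2$ is the squared norm of the projection of $g$ onto the span of $k(t_0,\cdot),\dots,k(t_j,\cdot)$.

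## B Proof of Theorem 2

**The ideal field.** Put $N_j=\sum_{i\le j}\tilde g_i^2\in(0,1]$ and $N_{-1}=0$. The processes $\cos\theta\,Z+\sin\theta\,Z'$ and $-\sin\theta\,Z+\cos\theta\,Z'$ are independent copies of $Z$, and both are independent of $\xi$. Hence

$$G_j(\theta,y)=\sqrt\varepsilon\cos\theta\;g_j\,\mathbb E[\xi\mid Y^\theta_{\le j}=y_{\le j}]=\frac{\varepsilon\sin\theta\cos\theta}{1+\varepsilon N_j\sin^2\theta}\;g_j\sum_{i\le j}\tilde g_i\tilde y_i .$$

This field is linear, and (5) gives

$$\lambda_j=\log\frac{\sigma_j(\hat\nu_\pi)}{\sigma_j}=\frac{\log(1+\varepsilon N_j)}{2N_j}\cdot\frac{g_j\tilde g_j}{\sigma_j}.\tag{7}$$

The first factor is at least $\varepsilon/4$.

Let $I=\{j:0<t_j\le T'\}$ and $g_*=\min_{[0,T']}g>0$. Since $k$ is continuous, the projections in Appendix A.2 converge under refinement, and

$$\sum_{j\in I}\tilde g_j^2\ \to\ \eta^2:=\big\|g|_{[0,T']}\big\|^2-\frac{g(0)^2}{k(0,0)} .$$

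Here the norm is that of the RKHS on $[0,T']$, and admissibility gives $\eta>0$. For $j\ge1$ we also have $\sigma_j^2\le\mathbb E(Z_j-Z_{j-1})^2$, which tends to zero uniformly.

**Singularity.** By (7),

$$\sum_j\lambda_j^2\ \ge\ \frac{(\varepsilon g_*/4)^2\sum_{j\in I}\tilde g_j^2}{\max_{j\ge1}\sigma_j^2}\ \to\ \infty .$$

Comparing determinants gives $\sigma_j(\nu)^2/\sigma_j^2=(1+\varepsilon N_j)/(1+\varepsilon N_{j-1})$, so $\sum_j|\log(\sigma_j(\nu)/\sigma_j)|\le\varepsilon/2$. Thus $\ell_j=\log(\sigma_j(\hat\nu_\pi)/\sigma_j(\nu))$ satisfies $\sum_j\ell_j^2\to\infty$.

Two normal densities whose standard deviations have ratio $e^\ell$ have Hellinger affinity at most $(\cosh\ell)^{-1/2}$, whatever their means. Integrating out the coordinates from last to first gives

$$1-\mathrm{TV}(\hat\nu_\pi,\nu_\pi)\le\int\sqrt{d\hat\nu_\pi\,d\nu_\pi}\le\prod_j(\cosh\ell_j)^{-1/2}\le\Big(1+\tfrac12\sum_j\ell_j^2\Big)^{-1/2}\to0 .$$

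**Explosion.** Write $x^+=\max(x,0)$, and suppose first that

$$\sum_{j\in I}(\tilde g_j^+)^2\ge\eta^2/4 .\tag{8}$$

Then (7) gives $\sum_{j\ge1}\sigma_j^2(2\lambda_j^+)^2\ge c^2\varepsilon^2$ with $c=g_*\eta/4$. Combine (6) with $e^{2\lambda}\ge\cosh(2\lambda^+)-1$, and apply Jensen's inequality with weights $\sigma_j^2/V_\pi$:

$$Q_\pi(\hat\nu_\pi)\ge\sum_{r\ge1}\frac1{(2r)!}\sum_{j\ge1}\sigma_j^2(2\lambda_j^+)^{2r}\ge\sum_{r\ge1}\frac{(c\varepsilon)^{2r}V_\pi^{1-r}}{(2r)!}.$$

This is (2), so it remains to arrange (8).

Choose $T'>0$ with $k(0,\cdot)>0$ on $[0,T']$. Choose $h\in H$ with $h(0)=0$ and $h\not\equiv0$ on $[0,T']$. For small $\delta>0$, the normalised functions $g_\pm\propto k(0,\cdot)\pm\delta h$ are admissible. They have the same normalising constant, because $h\perp k(0,\cdot)$. The whitened coordinates of $k(0,\cdot)$ vanish for $j\ge1$, so those of $g_+$ and $g_-$ are opposite there. On every sufficiently fine grid, one of the two therefore satisfies (8). We take the smaller of their constants $c$.

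Finally, let $k$ be stationary, the grid uniform and $g$ a positive constant. This $g$ is admissible, since $k(0,t)<k(0,0)$ for $t>0$. If $\varphi_{j,i}$ are the coefficients of the linear predictor of $Z_j$ from $Z_{<j}$, then $\sigma_j\tilde g_j=g\,(1-\sum_i\varphi_{j,i})$. Summing the Durbin–Levinson recursion $\varphi_{j,i}=\varphi_{j-1,i}-\varphi_{j,j}\varphi_{j-1,j-i}$ gives

$$1-\sum_i\varphi_{j,i}=\prod_{i=1}^j(1-\varphi_{i,i}).$$

The partial correlations $\varphi_{i,i}$ lie in $(-1,1)$. Hence every $\tilde g_j$ is positive, and (8) holds on fine grids. ∎

## C Proof of Theorem 3

We subtract $m$ from the prior and the data, and work with continuous paths vanishing at zero. In this appendix, $\|\cdot\|$ is the supremum norm.

**The field on path space.** Put $A(x)=\int_{x_0}^xb$ and $\phi(x)=\tfrac12b'(x)+\tfrac12b(x)^2-axb(x)$. By Girsanov's theorem and Itô's formula, the density of $\nu$ with respect to $\mu$ on $[0,t]$ is

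$$\rho_t(x)=\exp\Big(A(x_t)-\int_0^t\phi(x_u)\,du\Big).$$

Both $b$ and $\phi'$ are bounded. So $\log\rho_t$ is Lipschitz in the supremum norm, uniformly in $t$.

Under $\mu\otimes\mu$, the processes $Y^\theta$ and $W=\partial_\theta Y^\theta$ are independent centred OU processes started at zero, and $X=m+\sin\theta\,Y^\theta+\cos\theta\,W$. Bayes' formula gives

$$G_t(\theta,y)=\langle W_t\rangle_t,\qquad \langle f\rangle_t:=\frac{\mathbb E_W[f\rho_t(x)]}{\mathbb E_W[\rho_t(x)]},\qquad x=m+\sin\theta\,y+\cos\theta\,W.\tag{9}$$

The normalised weight $\rho_t(x)/\mathbb E_W\rho_t(x)$ is at most $Ce^{C\|W\|}$, uniformly in $t$, $\theta$ and $y$. This bound has all moments by Fernique's theorem.

It follows that $G$ is bounded and continuous in $t$. Its derivative in $y$ along $h$ is a covariance, under $\langle\cdot\rangle_t$, of $W_t$ with a variable bounded by $C\|h\|$. So $G$ is Lipschitz in $y$. The same argument shows that it is Lipschitz in $\theta$ for bounded $y$. The Picard–Lindelöf theorem now gives a global flow $y^\theta$ with $y^0=z$.

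**Convergence of the grid models.** Given its grid values $y$, a centred OU process equals $I_\pi y+\beta_\pi$. Here $I_\pi$ interpolates between neighbouring values, using non-negative weights whose sum lies in $[1-C|\pi|,1]$. The bridge term $\beta_\pi$ is independent of $y$ and has the law of $W'-I_\pi W'$ for an independent copy $W'$ of $W$. In this representation, $\|\beta_\pi\|\le2\|W'\|$ and $\|\beta_\pi\|\to0$.

The grid field is (9) with $y$ replaced by $I_\pi y+\beta_\pi$, where both expectations also average over $\beta_\pi$. These fields are uniformly Lipschitz by the argument above. By dominated convergence, they approach $G$ uniformly in $\theta$, in the grid point, and over compact sets of paths. Grönwall's inequality along the compact trajectory $\{y^\theta\}$ gives the stated convergence.

**Increments of the field.** Fix $t<t'$, and put $\delta=t'-t$ and $\Delta y=y_{t'}-y_t$. We claim that, uniformly in $\theta,t,t'$ and bounded $y$,

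$$G_{t'}-G_t=c_t\,\Delta y+O\big(\delta+(\Delta y)^2\big),\qquad c_t(\theta,y):=\sin\theta\ \mathrm{Cov}_t\big(W_t,b(x_t)\big),\tag{10}$$

where $\mathrm{Cov}_t$ is the covariance under $\langle\cdot\rangle_t$.

Write $W_{t'}=e^{-a\delta}W_t+\eta$. The variable $\eta$ is a centred Gaussian of variance at most $\delta$ and is independent of $W_{[0,t]}$. This remains true under $\langle\cdot\rangle_t$. Taylor expansion gives

$$\frac{\rho_{t'}(x)}{\rho_t(x)}=1+b(x_t)(\sin\theta\,\Delta y+\cos\theta\,\eta)+\mathcal R,\qquad|\mathcal R|\le Ce^{C\|W\|}\big(\delta+(\Delta y)^2+\eta^2\big).$$

The terms linear in $\eta$ average to zero. Up to errors $O(\delta+(\Delta y)^2)$, we therefore have

$$\Big\langle\frac{\rho_{t'}}{\rho_t}\Big\rangle_t=1+\sin\theta\,\langle b(x_t)\rangle_t\,\Delta y,\qquad\Big\langle W_{t'}\frac{\rho_{t'}}{\rho_t}\Big\rangle_t=\langle W_t\rangle_t+\sin\theta\,\langle W_tb(x_t)\rangle_t\,\Delta y .$$

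The first quantity is bounded away from zero, because $|\log(\rho_{t'}/\rho_t)|\le C(1+\|W\|)$. Dividing the second by the first gives $G_{t'}$ and proves (10). The coefficient $c_t(\theta,y)$ is bounded and jointly continuous, and $c_0=0$.

**Quadratic variation.** Fix $z$ and put $d^\theta=y^\theta_{t'}-y^\theta_t$. By (10),

$$\partial_\theta d^\theta=c_t(\theta,y^\theta)\,d^\theta+O\big(\delta+(d^\theta)^2\big).$$

The trajectory is bounded, so Grönwall's inequality first gives $|d^\theta|\le C(|\Delta z|+\delta)$. Variation of constants then gives

$$d^\theta=\exp\Big(\int_0^\theta c_t(\vartheta,y^\vartheta)\,d\vartheta\Big)\Delta z+O\big(\delta+(\Delta z)^2\big).\tag{11}$$

Since $x_t-\cos\theta\,W_t$ is deterministic in (9), we have $c_t=\tan\theta\,\mathrm{Cov}_t(x_t,b(x_t))$. At $\theta=\pi/2$, the exponent in (11) is therefore $\Gamma_t$, which is continuous in $t$.

For almost every $z$, the measures placing mass $(\Delta z)^2$ at the left endpoints of the dyadic intervals converge weakly to Lebesgue measure. The sum of the squared errors in (11) then tends to zero. Squaring (11) and summing proves (3).

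**The dichotomy.** If $b$ is constant, then $X$ has the law of $Z+f$ for a deterministic path $f$. In that case $G=\cos\theta\,f$ and $\Psi(z)=z+f$, so the model is exact.

Data paths almost surely have $[X]_t=t$ for all $t$. To prove singularity, it thus suffices to show that $\Gamma\not\equiv0$ almost surely.

Suppose that $b$ is monotone and non-constant. For $t>0$ and $\theta<\pi/2$, the variable $x_t$ has full support under $\langle\cdot\rangle_t$. Hence $\mathrm{Cov}_t(x_t,b(x_t))$ is non-zero with a fixed sign, and so is $\Gamma_t$.

Suppose instead that $b$ is analytic and non-constant. For some $r\ge1$ and $\kappa\ne0$, Taylor's theorem gives, on all of $\mathbb R$,

$$b(x)-b(x_0)=\kappa(x-x_0)^r+O(|x-x_0|^{r+1}).$$

With $N\sim\mathcal N(0,1)$, define the polynomial

$$P(\zeta)=\int_0^{\pi/2}\sin\theta\ \mathbb E\big[N(\zeta\sin\theta+N\cos\theta)^r\big]\,d\theta .$$

Its coefficient of $\zeta^{r-1}$ is $r/(r+1)$, so we can fix $\zeta$ with $P(\zeta)\ne0$. By the law of the iterated logarithm and continuity, almost every $z$ satisfies $z_t=\zeta\sqrt t$ along a sequence $t\downarrow0$.

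At these times, (11) on $[0,t]$ gives $y_t^\theta=\zeta\sqrt t+O(t)$. Taking $N=W_t/\sqrt{\mathrm{Var}\,W_t}$, we obtain

$$x_t-x_0=\sqrt t\,(\zeta\sin\theta+N\cos\theta)+O\big(t(1+|N|)\big).$$

Also $\rho_t(x)=1+O(\sqrt t)$ in every $L^p$ with $p<\infty$, uniformly in $\theta$. Substituting into the definition of $c_t$ and integrating gives

$$\Gamma_t=\kappa\,t^{(r+1)/2}\big(P(\zeta)+O(\sqrt t)\big),$$

which is non-zero for all sufficiently small $t$ in the sequence. ∎

## D Proof of Theorem 4

**Reduction to one direction.** Put $v_j=\sqrt{w_j}$, so that $|v|=1$. The Cholesky factor of the OU covariance is

$$L_{ji}=e^{a(T-t_j)}v_i\qquad(i\le j).\tag{12}$$

In particular, $\sigma_j=e^{a(T-t_j)}v_j\ge v_j$, and $Lv=k_T$ on the grid.

We use the interpolant $Y=X+\sqrt\tau Z=\sqrt{1+\tau}\,Y^\theta$, where $\sqrt\tau=\cot\theta$. Let $p_j$ be the density of $\tilde Y_{\le j}$, viewed as a function of all of $\tilde y$. Differentiating the Gaussian convolution gives $\mathbb E[\tilde Z_i\mid\tilde Y_{\le j}]=-\sqrt\tau\,\partial_i\log p_j$ for $i\le j$. By (12), the ideal field in the variable $\tau$ is

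$$\frac{\mathbb E[Z_j\mid Y_{\le j}]}{2\sqrt\tau}=-\tfrac12e^{a(T-t_j)}\,\partial_v\log p_j .$$

Every coordinate thus involves a derivative in the same direction $v$. Accounting for the factor $\sqrt{1+\tau}$, formula (5) becomes

$$2\sum_jw_j\log\partial_j\Psi^\pi_j=\int_0^\infty\Big(\frac1{1+\tau}+\sum_jv_j\,\partial_j\partial_v\log p_j\Big)d\tau .\tag{13}$$

The derivatives on the right are in whitened coordinates and are evaluated along the trajectory.

**Gaussian data.** Put $\tilde\Sigma=L^{-1}\Sigma L^{-\top}$, and let $R$ be the inverse of the lower Cholesky factor of $\tilde\Sigma+\tau I$. Then $\log p_j=-\frac12\sum_{i\le j}(R\tilde y)_i^2+\text{const}$, so

$$-\sum_jv_j\,\partial_j\partial_v\log p_j=\sum_jv_jR_{jj}(Rv)_j\le\Big(\sum_jw_jR_{jj}^2\Big)^{1/2}|Rv| .\tag{14}$$

Conditioning additionally on the past data gives

$$R_{jj}^{-2}=\mathrm{Var}(\tilde Y_j\mid\tilde Y_{<j})\ge\sigma_j(\nu)^2/\sigma_j^2+\tau .$$

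Apply Jensen's inequality to the concave function $x\mapsto x/(1+\tau x)$, first with the weights $w_j$ and then with the spectral measure of $\tilde\Sigma^{-1}$ at $v$. This gives

$$\sum_jw_jR_{jj}^2\le\frac1{\beta^2+\tau},\qquad|Rv|^2=v^\top(\tilde\Sigma+\tau I)^{-1}v\le\frac1{\alpha^2+\tau}.$$

Hence (13) is at least

$$\int_0^\infty\Big(\frac1{1+\tau}-\frac1{\sqrt{(\alpha^2+\tau)(\beta^2+\tau)}}\Big)d\tau=2\log\frac{\alpha+\beta}2 .$$

All steps are equalities when $\tilde\Sigma$ is a multiple of $I$. This proves (i).

**Non-Gaussian data.** Define $\Sigma$, $R$ and $p_j^\gamma$ from the Gaussian measure $\gamma$. We have

$$|Rv|^2=k_T^\top(\Sigma+\tau LL^\top)^{-1}k_T=\min_{h\in\mathbb R^{n+1}}\Big(h^\top\Sigma^{-1}h+\frac{|L^{-1}(k_T-h)|^2}\tau\Big)\le J(\tau),$$

because restriction to a grid does not increase an RKHS norm. Since $R_{jj}\le\tau^{-1/2}$, the right side of (14) is at most $\sqrt{J/\tau}$.

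Under $\gamma$, the variables $(R\tilde Y)_i$ are independent standard normals. Put $\kappa_i=\mathbb E_\gamma[X(R\tilde Y)_i]\in H$ and $S=\sum_i\|\kappa_i\|_H^2$. Let $\mathcal C$ be the covariance operator of $\gamma$ on $H$, and let $\mathcal P$ be the contraction $x\mapsto\tilde x$ from $H$ to $\mathbb R^{n+1}$. Then

$$S=\mathbb E_\gamma\big\|\mathbb E_\gamma[X\mid Y]\big\|_H^2=\operatorname{tr}\big(\mathcal C\mathcal P^*(\mathcal P\mathcal C\mathcal P^*+\tau I)^{-1}\mathcal P\mathcal C\big)\le\bar S(\tau):=\min\Big\{\operatorname{tr}\mathcal C,\frac{\operatorname{tr}(\mathcal C^2)}\tau\Big\}.$$

Under $\gamma$, given $\tilde Y_{\le j}=\tilde y_{\le j}$, the path $X$ equals $M_j\tilde y+\zeta_j$. Here $M_j\tilde y=\sum_{i\le j}\kappa_i(R\tilde y)_i$, and the Gaussian residual $\zeta_j$ does not depend on $\tilde y$. Therefore, under $\nu$,

$$\log p_j=\log p_j^\gamma+\psi_j+\text{const},\qquad\psi_j(\tilde y)=\log\mathbb E\,e^{U(M_j\tilde y+\zeta_j)} .$$

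Put $C_U=\sup\|D^2U\|+\sup\|DU\|^2$. Differentiating twice gives

$$|\partial_u\partial_{u'}\psi_j|\le C_U\|M_ju\|_H\|M_ju'\|_H .$$

On a fixed grid, $\|M_j\|=O(\sin^2\theta)$. The nonlinear part of $G_j$ is a constant times $\cos\theta\,\sin^{-2}\theta\,(\partial_v\psi_j)(\tilde y/\sin\theta)$. It is thus bounded and uniformly Lipschitz, and (13) applies.

For the $j$th coordinate vector $e_j$, we have $\|M_je_j\|_H\le\|\kappa_j\|_H/\sqrt\tau$. Also $\|M_jv\|_H\le\sqrt{SJ}$. By Cauchy–Schwarz,

$$\sum_jv_j|\partial_j\partial_v\psi_j|\le C_U\,S\sqrt{J/\tau}$$

at every point. Hence (13) gives

$$2\sum_jw_j\lambda_j\ \ge\ \Lambda:=\int_0^\infty\Big(\frac1{1+\tau}-\big(1+C_U\bar S(\tau)\big)\sqrt{J(\tau)/\tau}\Big)d\tau .$$

The quantity $\Lambda$ does not depend on the grid. Moreover $\Lambda>-\infty$, by (4) near zero and by $J\le1/\tau$ near infinity.

The number $\lambda_0$ is finite and depends only on the law of $X_0$. Using (6), $\sigma_j^2\ge w_j$ and Jensen's inequality, we conclude that on every grid

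$$Q_\pi(\hat\nu_\pi)\ge(1-w_0)\exp\Big(\frac{\Lambda-2w_0\lambda_0}{1-w_0}\Big)>0 .$$

On the other hand, $Q_\pi(\nu)\le|\pi|\,\mathbb E_\nu\int_0^T\dot X_t^2\,dt\to0$.

**Verification of (4).** For a Matérn law, $H_\gamma$ is a Sobolev space. It contains the smooth function $k_T(t)=e^{-a(T-t)}$, so $J$ is bounded.

For the kernel $e^{-(t-u)^2/(2\ell^2)}$, expanding $e^{tu/\ell^2}$ gives $\|t^ie^{-t^2/(2\ell^2)}\|_{H_\gamma}\le\ell^i\sqrt{i!}$. Let $h_r$ be $e^{-t^2/(2\ell^2)}$ times the degree-$r$ Taylor polynomial of the entire function $e^{-a(T-t)+t^2/(2\ell^2)}$. Then

$$\|h_r\|_{H_\gamma}^2\le(Cr)^r,\qquad\|k_T-h_r\|_H\le C2^{-r}.$$

Taking $r=\lceil\sqrt{\log(1/\tau)}\rceil$ gives $\sqrt{\tau J(\tau)}\le C\big(\tau^{1/4}+2^{-\sqrt{\log(1/\tau)}}\big)$. This is integrable against $d\tau/\tau$ on $(0,1)$, which is (4). ∎

## E Proof of Proposition 5

By (12), the whitened data vector is a constant times $\xi v$. The likelihood of $\xi$ given $X^{(s)}_{\le j}=x_{\le j}$ therefore depends on the observations only through

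$$\sum_{i\le j}v_i\tilde x_i=e^{-a(T-t_j)}x_j .$$

Since $X_j-Z_j=(X_j-X_j^{(s)})/(1-s)$, it follows that $F_j^*(s,x)=\mathbb E[X_j-Z_j\mid X_j^{(s)}=x_j]$. This is the unconstrained one-dimensional flow matching field, and it is Lipschitz for $s$ bounded away from one.

Its flow is increasing and transports $\mathcal N(0,1)$ to the law of $X_j^{(s)}$. The flow is therefore the quantile function of that law composed with $\Phi$. As $s\uparrow1$, these quantile functions converge almost everywhere to $e^{at_j}q$. ∎

## F Proof of Theorem 6

Since $L$ is triangular, $F$ is causal exactly when $L^{-1}F$ is. The causal minimiser of $\mathcal L_H$ therefore regresses each whitened velocity on the whitened past.

Put $E=L^{-1}\Sigma L^{-\top}-I$ and $u=\sin^2\theta$. Then

$$\mathrm{Cov}(\tilde Y^\theta)=I+uE,\qquad\mathrm{Cov}(\partial_\theta\tilde Y^\theta,\tilde Y^\theta)=\sin\theta\cos\theta\,E .$$

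Let $R_u$ be the inverse of the lower Cholesky factor of $I+uE$. Write $[\cdot]_+$ for the lower triangular part of a matrix, including the diagonal. Regression on the independent innovations $R_u\tilde Y^\theta$ gives the flow

$$\frac{d\tilde y}{du}=\tfrac12[ER_u^\top]_+R_u\,\tilde y .$$

Since $d\le1/2$, we have $\|R_u\|_{\rm op}\le\sqrt2$. Differentiating $R_u(I+uE)R_u^\top=I$ yields

$$\dot R_uR_u^{-1}+(\dot R_uR_u^{-1})^\top=-R_uER_u^\top .$$

The matrix $\dot R_uR_u^{-1}$ is triangular, so its Frobenius norm is at most $2d$. Hence $\|R_u-I\|_F\le2\sqrt2\,d$.

The map $[\cdot]_+$ is a contraction in the Frobenius norm. The flow matrix $A$ thus satisfies

$$A^{\pm1}=I\pm\tfrac12[E]_++O(d^2)$$

in that norm, with absolute constants. The generated law has Cholesky factor $LA$, and

$$A^{-1}(I+E)A^{-\top}-I=\tfrac12(E-\operatorname{diag}E)+O(d^2).$$

Taking Frobenius norms proves the theorem.

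Finally, $x-\log(1+x)\le x^2$ for $|x|\le1/2$. Applying this to the eigenvalues of $E$ gives $\mathrm{KL}(\nu_\pi\|\mu_\pi)\le d^2/2$. Pinsker's inequality then gives the bound $\mathrm{TV}\le d/2$ used in Section 3. ∎
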